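# Gold Labels versus Rounds of Statistical Queries in Surrogate-Assisted Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate-assisted regression uses $n$ gold-labeled records to start an iterative fit of a sparse single-index model to $N\gg n$ error-prone surrogates. For the SASH method of Liu, Liu, Guo and Cai, each early iteration squares the error bound. We determine how much one iteration can achieve when the labeled records are seen in full and the others are reached through statistical queries, that is, approximate averages of arbitrary functions. We assume sub-Gaussian data, a curvature condition, a link with $\nu\ge2$ derivatives, and a normalizing covariate whose conditional density has $\sigma\ge1$ derivatives. The optimal order of convergence is then $\nu+\sigma$. For a fixed number $T$ of rounds, polynomial dimension and query budget, and sparsity $s$ between a power of $\log N$ and a small power of $N$, the minimax error for the direction is
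$$(s/n)^{(\nu+\sigma)^T/2}+\sqrt{s/N}$$
up to logarithmic factors, provided $n\ge s\log^2N$. With the numbers of derivatives assumed for SASH, the order is five, and about $s^{4/5}N^{1/5}$ labels are necessary and sufficient to reach the pooled rate in one round. The lower bound holds for a known link and a nearly Gaussian design. The upper bound is attained by a chain of convex programs that knows neither the link nor the design.

## 1. Introduction

### 1.1 Background

In studies based on health records, the true disease status is usually known only for the few patients whose charts were reviewed. Diagnostic codes and similar surrogates exist for many more patients, but often at institutions that release only summary statistics (Wolfson et al., 2010).

Liu, Liu, Guo and Cai (2026) combine these sources in a method called SASH. The labels give a preliminary direction with error $\varepsilon_0\asymp\sqrt{s\log p/n}$. A sequence of quadratic approximations to a single-index loss then refines it, with error bound $\varepsilon_0^{2^t}$ in the early iterations. After $O(\log\log N)$ iterations, the resulting estimator has the pooled rate $\sqrt{s\log p/N}$.

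This final rate is essentially optimal, but it is less clear that the iterations are needed. For a Gaussian design and a monotone link, a single vector of averages identifies the direction. We ask whether a better choice of averages could do the same for an unknown design and, if not, how many labels it takes to save a round.

### 1.2 Problem Setup

A record consists of covariates $X=(X_1,Z)\in\mathbb R\times\mathbb R^{p-1}$, a surrogate $S$ and a binary outcome $Y$. Following Liu et al. (2026), we assume
$$
\mathbb P(Y=1\mid X)=g(\alpha_0+\beta_0^\top X),\qquad \mathbb E(S\mid X)=f(\gamma_0^\top X),\qquad \gamma_0=\beta_0/\beta_{01}=(1,\theta_0),
$$
where $g(t)=e^t/(1+e^t)$. The link $f$ and the law of $X$ are unknown. Our target is the direction $\gamma_0$. We formalize summary statistics by the statistical query model of Kearns (1998).

**Definition 1.** A *$T$-round protocol with budget $Q$ and tolerance $\tau$* sees a labeled sample $\mathscr L$ of $n$ independent complete records. In each round it submits at most $Q$ square-integrable functions $\phi(X,S)$, chosen using $\mathscr L$ and the earlier answers. For each one it receives a number within $\tau(\mathbb E\phi^2)^{1/2}$ of $\mathbb E\phi$. Any such answer is called *admissible*. The protocol may randomize, and its computation is unlimited.

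If $N$ unlabeled records are split among the rounds, median-of-means estimates are all admissible with high probability for $\tau\asymp\sqrt{T\log(QN)/N}$.

Every adaptive pass over the unlabeled data counts as a round, whether it takes place inside one site or across sites. Thus $T$ corresponds to the number of iterations of SASH, and not to its number of transmissions. We write one population throughout. With a fixed number of sites, the upper bound can use the largest site and the lower bound can give all sites the same law.

Let $\mathcal P$ be the class of laws defined in Section 3.1. The *minimax error* $e_T$ is the infimum of the numbers $e$ for which some protocol has the following property. For every $P\in\mathcal P$, with probability at least $2/3$, its output satisfies $\|\widehat\gamma-\gamma_0\|_2\le e$ for all admissible answers.

### 1.3 Related Literature

Newton-type corrections of a preliminary estimator are a standard tool in distributed inference (Jordan et al., 2019). Montagnani et al. (2026) and Zhang (2026) recently used third-order expansions to improve federated estimation of parametric likelihood models. In our problem the link is unknown, and the optimal expansion can use more derivatives than the link possesses.

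Lower bounds of order $\log\log(1/\varepsilon)$ are known for optimization with local derivative oracles (Nemirovsky and Yudin, 1983; Arjevani et al., 2019). They do not apply to statistical queries, which give global information. Kasiviswanathan et al. (2011), Daniely and Feldman (2019), and Dagan and Feldman (2020) proved lower bounds against one round of statistical queries. The last paper treats convex linear models and raises the question of several rounds. For Gaussian single-index models, Damian et al. (2024) and Chen et al. (2025) study the accuracy that queries must have, without limiting the rounds. We know of no published result that determines the error of a single-index estimator as a function of the number of rounds.

Our proofs borrow several ideas. Hiding an oscillation along an unknown Gaussian direction is familiar from Diakonikolas et al. (2017) and Song et al. (2017), and we use the correlation argument of Feldman et al. (2017). Perturbing two nuisance functions together, so that their smoothness indices add, is the device of Robins et al. (2009). Cancelling an error by a product of faster oscillations, and then repeating, follows the pattern of Nash (1954). Our convex programs are modeled on the Dantzig selector (Candès and Tao, 2007).

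### 1.4 Our Contribution

Put $r=\nu+\sigma$. Under the tail, smoothness and curvature assumptions of Section 3.1, we prove three results.

1. If $s$ is at most a small power of $N$, one round turns an error $\varepsilon$ into $O(\varepsilon^r)$, until the sampling error is reached (Theorem 1).
2. If $s\ge\log^6N$, no protocol has a higher order, down to error $1/N$. This holds even with nearly exponentially many queries in $s$ and a superpolynomially small tolerance (Theorem 2).
3. In their common range, these bounds give the minimax error for each fixed $T$ up to logarithmic factors. They also give the number of rounds needed for the pooled rate up to an additive constant (Theorem 3).

The main finding is the value of the order. A derivative of the covariate density is worth exactly as much as a derivative of the link.

## 2. Method

### 2.1 Outline

Constants $c,C,C_1,C_2,\dots$ depend only on $\nu$, $\sigma$ and the constant $C_0$ of Section 3.1. Write $\bar Z=(1,Z)\in\mathbb R^p$, $I=(-1,1)$, and
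$$\|v\|_\diamond=\max\{\|v\|_2,\ \|v\|_1/\sqrt s\}.$$

Suppose that the current estimate $\widetilde\theta$ has error $\Delta_*=\theta_0-\widetilde\theta$ with $\|\Delta_*\|_\diamond\le\varepsilon$. Let $U=X_1+\widetilde\theta^\top Z$, and let $q_Z$ be the conditional density of $U$ given $Z$. Define the $\mathbb R^p$-valued *moment curves*
$$
M_S(u)=\mathbb E\{\bar Z f(u+\Delta_*^\top Z)q_Z(u)\},\qquad M_j[\Delta](u)=\mathbb E\{\bar Z(\Delta^\top Z)^jq_Z(u)\}.
$$
The curve $M_0$ does not depend on $\Delta$, and $M_1[\Delta]$ is linear in $\Delta$. The method solves the approximate identity
$$
M_S\approx\sum_{j=0}^{r-1}\frac1{j!}f^{(j)}M_j[\Delta_*] \tag{1}
$$
for $(f,\Delta_*)$. The derivatives of order above $\nu$ are distributions. They are harmless after integration against a smooth test function, because integration by parts moves up to $\sigma$ derivatives onto $q_Z$ and the test function. In this weak sense, the remainder in (1) is $O(\varepsilon^r)$.

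**Algorithm 1.**

- **Step I.** Compute the supervised direction estimate $(1,\widetilde\theta)$ from $\mathscr L$, as in SASH, and set $\varepsilon=\varepsilon_0$.
- **Step II.** Use one round of queries to estimate the moment curves at $\widetilde\theta$.
- **Step III.** Solve (1) by convex programs that need no further queries. Update $\widetilde\theta$ and $\varepsilon$, and return to Step II.

After the last round, the output is $\widehat\gamma=(1,\widetilde\theta)$.

### 2.2 Details of the Main Steps

**Step II.** Let $m$ range over the monomials in $Z$ of degree at most $r$ and the products $S\bar Z_a$, $1\le a\le p$. Query $m\cos(\xi U)$ and $m\sin(\xi U)$ for $\xi$ on a grid of mesh $\tau$ in $[0,1/\tau]$. This takes at most $Cp^r\tau^{-2}$ queries.

Let $\widehat c_m(\xi)$ be the resulting estimate of $\mathbb E(me^{i\xi U})$, taken from the nearest grid point and extended to $\xi<0$ by conjugation. Estimate the function $\mathbb E(m\mid U=u)$ times the density of $U$ by
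$$
\frac1{2\pi}\int_{-J}^J\widehat c_m(\xi)e^{-i\xi u}\,d\xi. \tag{2}
$$
Expanding into monomials defines $\widehat M_S$ and $\widehat M_j[\Delta]$. We use $J=1/\tau$ for $\widehat M_S$ and for $j<\nu$, and $J=1/\varepsilon$ for $j\ge\nu$.

**Step III.** Let $H^k$ denote the $L^2$ Sobolev space. For a distribution $G$ on $I$, define the Hilbert norm
$$
\|G\|_-=\sup\{|\langle G,\psi\rangle|:\psi\in H_0^\sigma(I),\ \|\psi\|_{H^\sigma}\le1\}.
$$
For a vector $R=(R_1,\dots,R_p)$ of such distributions, put
$$
\|R\|_*=\min_{R=A+B}\Big\{\Big(\sum_a\|A_a\|_-^2\Big)^{1/2}+\sqrt s\max_a\|B_a\|_-\Big\}.
$$
Then $\|v^\top R\|_-\le\|v\|_\diamond\|R\|_*$ for every $v\in\mathbb R^p$.

Split $I$ into $\lceil2/\tau\rceil$ equal cells. Let $\mathcal K$ be the set of pairs $(F,\Delta)$ such that $\|F\|_{H^\nu(I)}\le C_1$, $F^{(\nu)}$ is constant on each cell, and $\|\Delta\|_\diamond\le\varepsilon$. Given a previous pair $(\check F,\check\Delta)$, define
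$$
\widehat R(F,\Delta;\check F,\check\Delta)=\widehat M_S-F\widehat M_0-\check F'\widehat M_1[\Delta]-\sum_{j=2}^{r-1}\frac1{j!}\check F^{(j)}\widehat M_j[\check\Delta].
$$
This residual is affine in $(F,\Delta)$. Start from $(F_0,\Delta_0)=(0,0)$, and for $0\le k<k_*=\lceil\log_2(1/\tau)\rceil$ solve
$$
(F_{k+1},\Delta_{k+1})\in\operatorname*{argmin}_{(F,\Delta)\in\mathcal K}\big\{\|\widetilde\theta+\Delta\|_1:\ \|\widehat R(F,\Delta;F_k,\Delta_k)\|_*\le\lambda_k\big\}. \tag{3}
$$
Each problem is a second-order cone program of size polynomial in $p$ and $1/\tau$. The new estimate is $\widetilde\theta+\Delta_{k_*}$. If a program is infeasible, we keep $\widetilde\theta$.

### 2.3 Tuning Strategy

Define
$$
\delta(\varepsilon)=\varepsilon^r+\sqrt s\,\tau+s^{\nu/2}\tau\varepsilon^{\nu-1}+s^{r/2}\tau\varepsilon^{\nu-1/2}. \tag{4}
$$
We take $\lambda_k=C_\lambda\{2^{-k}+\delta(\varepsilon)\}$, and after the round we replace $\varepsilon$ by $C_\star\delta(\varepsilon)$. If this would not decrease $\varepsilon$, we skip the round. The constants $C_1,C_\lambda,C_\star\ge1$ are fixed in Appendix A.2.

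## 3. Theoretical Results

### 3.1 Notations and Assumptions

Fix integers $\nu\ge2$ and $\sigma\ge1$, and a constant $C_0$ that is sufficiently large given $\nu$ and $\sigma$. Let $W=\gamma_0^\top X$. The class $\mathcal P$ consists of the laws that satisfy the model of Section 1.2 and the following conditions.

**Assumption 1.** We have $\|\gamma_0\|_0\le s$, $\|\gamma_0\|_2\le C_0$, $|\alpha_0|\le C_0$ and $C_0^{-1}\le|\beta_{01}|\le C_0$. The logistic Fisher information for $(\alpha_0,\beta_0)$ has eigenvalues in $[C_0^{-1},C_0]$. Both $X$ and $S$ have sub-Gaussian norm at most $C_0$.

**Assumption 2.** The link is in $C^\nu(\mathbb R)$, with $\|f^{(j)}\|_\infty\le C_0$ for $0\le j\le\nu$.

**Assumption 3.** Given $Z=z$, the covariate $X_1$ has a density $q(\cdot\mid z)$ with $\|q(\cdot\mid z)\|_{H^\sigma(\mathbb R)}\le C_0$.

**Assumption 4.** The density of $W$ is at least $C_0^{-1}$ on $I$. For every unit vector $v$,
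$$\mathbb E\{1_I(W)f'(W)^2\operatorname{Var}(v^\top Z\mid W)\}\ge C_0^{-1}.$$

**Remark 1.** Liu et al. (2026) assume three derivatives of the link, and two derivatives of the index density and of the conditional mean of $X$. These counts correspond to $(\nu,\sigma)=(3,2)$. The two classes are not nested. Assumption 3 makes all conditional moments smooth, which is more than they ask. On the other hand, we bound the index density below only on an interval. The coordinates of $Z$ may be discrete.

### 3.2 Convergence Rates

We quote the guarantee for Step I.

**Lemma 1** (Liu et al., 2026, Lemma 1). *Under Assumptions 1 and 2, if $p\to\infty$ and $s\log p=o(n)$, the normalized logistic Lasso estimator satisfies $\|\widetilde\theta-\theta_0\|_\diamond\le C\sqrt{s\log p/n}$ with probability tending to one.*

The next two results are deterministic and hold for all admissible answers.

**Proposition 1** (One round). *Under Assumptions 1–4, suppose $\|\widetilde\theta-\theta_0\|_\diamond\le\varepsilon$ and $\tau\le\varepsilon\le c$. Then Steps II and III return an estimate whose $\|\cdot\|_\diamond$ error is at most $C_\star\delta(\varepsilon)$.*

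**Theorem 1** (Upper bound). *Let Assumptions 1–4 hold, let $N^{-1}\le\tau\le1/2$, and suppose that the initial $\|\cdot\|_\diamond$ error is at most $\varepsilon_0\le c$. Put $\kappa=1+2r(r-1)/(2\nu-1)$.*

*(a) If $s^\kappa\tau^2\le1$, then after $T$ rounds*
$$
\|\widehat\gamma-\gamma_0\|_\diamond\le(C\varepsilon_0)^{r^T}+C\sqrt s\,\tau. \tag{5}
$$

*(b) If $s^{r/2}\tau\le N^{-b}$ for a constant $b>0$ and $N$ is large, then (5) holds after $T+\lceil2/b\rceil$ rounds.*

### 3.3 Lower Bound

**Theorem 2** (Lower bound). *Let $N\to\infty$, and suppose*
$$
\log^6N\le s\le\min(n,p),\qquad \tau\ge e^{-\log^2N},\qquad Q\le e^{s/\log^2N}.
$$
*Let $T\ge0$ be such that*
$$
\varrho_T:=\Big(\frac{\sqrt{s/n}}{\log^9N}\Big)^{r^T}\ge\frac1N.
$$
*For every $T$-round protocol, there are a law in $\mathcal P$ and an admissible answer rule under which $\|\widehat\gamma-\gamma_0\|_2\ge\varrho_T$ with probability $1-o(1)$.*

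*The law can be taken from a finite family with one common link. In this family $\beta_0=\gamma_0$, the surrogate is binary, and the density of $X$ relative to $N(0,I_p)$ is $1+o(1)$ uniformly.*

The bound therefore applies to $\beta_0$ too, and it survives when the link is known.

**Remark 2.** The bound also covers some protocols whose errors are not adversarial. Kasiviswanathan et al. (2011) simulate one round of locally private reports from $N$ people, at a constant privacy level, to within total variation $1/N$. Their simulation uses $O(N)$ bounded non-adaptive queries in expectation, with tolerance of order $N^{-2}$ (see Dagan and Feldman, 2020, Section 2.1). Applied round by round, it extends Theorem 2 to protocols in which each unlabeled record sends one such report.

### 3.4 Minimax Error and Comparison with SASH

**Theorem 3.** *Let $N\to\infty$, $\tau\asymp\sqrt{\log N/N}$, and $Q=N^{b_0}$ for a constant $b_0\ge rC_0+2$. Suppose*
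$$\log^6N\le s\le p\le N^{C_0},\qquad s\log^2N\le n\le N.$$

*(a) If $T$ is fixed and $s^\kappa\le N/\log^2N$, then $e_T$ equals*
$$(s/n)^{r^T/2}+\sqrt{s/N}$$
*up to a power of $\log N$ that depends only on $r$ and $T$.*

*(b) If $s\le N^{1/r-b}$ for a constant $b>0$, and $C$ is a sufficiently large constant, then the least $T$ with $e_T\le C\sqrt s\,\tau$ is*
$$\log_r\frac{\log N}{\log(n/s)}+O(1).$$

By part (a), the number of labels needed to reach the pooled rate in $T$ rounds is
$$n\approx s\,(N/s)^{1/r^T},$$
where both the rate and the label count are understood up to logarithmic factors.

For $(\nu,\sigma)=(3,2)$ we have $r=5$ and $\kappa=9$. When $s^9\le N/\log^2N$, one round therefore needs about $s^{4/5}N^{1/5}$ labels. A guarantee of order two would ask for about $\sqrt{sN}$.

Part (b) allows $s$ beyond the limit of roughly $N^{1/6}$ imposed for SASH. When $n/s$ is a power of $\log N$, it gives $(1+o(1))\log_5\log N$ rounds. In the query model, the $\log\log N$ iteration count of SASH thus has the right order, and the base of the logarithm can be raised from two to five but no further.

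## 4. Conclusion and Discussion

Under our assumptions, the best possible round of summary statistics raises the error to the power $\nu+\sigma$. This fixes the exchange rate between chart review and iteration. The obstacle is the unknown design, since the lower bound has a known link and a unit scale.

The lower bound counts adaptive batches of approximate averages. It does not bound the number of transmissions when sites may iterate on their raw records, as they do in SASH. It also concerns the full single-index model, and does not cover the submodel $S\perp X\mid Y$, whose link is analytic. The algorithm uses on the order of $p^r\tau^{-2}$ statistics, so its purpose is to identify the limit. We have not evaluated it numerically.

We do not know whether the exponent $\kappa$ can be lowered. The case $\sigma=0$ is also left open, because the labeled records could then detect the design perturbation used in our proof.

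## Appendix A. Proof of the Main Theorems

### A.1 Proof Outline

For the upper bound, Lemma A.1 shows that the residual is close to a fixed linear function of the estimation error. Lemma A.2 shows that this function can be inverted stably.

For the lower bound, we write $\gamma_0$ as a sum of ever smaller hidden components. We conceal each component behind an oscillation along the preceding one. Lemma A.3 checks that the resulting laws belong to $\mathcal P$. Lemma A.4 shows that a query can detect an oscillation for only a few of its possible directions. Each round therefore uncovers at most one component.

The four lemmas are proved in Appendix B.

### A.2 Proof of Proposition 1

Write $\delta=\delta(\varepsilon)$, and define
$$
\mathcal A(G,v)=GM_0+f'M_1[v],\qquad \operatorname{err}(F,\Delta)=\|F-f\|_-+\|\Delta-\Delta_*\|_2.
$$
Let $f_*$ have the same derivatives of order below $\nu$ as $f$ at $-1$, and let $f_*^{(\nu)}$ be the cellwise average of $f^{(\nu)}$. Then $f_*^{(\nu-1)}$ and $f^{(\nu-1)}$ agree at the cell endpoints, so $|f_*-f|\le C\tau$ on $I$. Fix $C_1$ so large that $(f_*,\Delta_*)\in\mathcal K$.

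**Lemma A.1.** *There is $C_2\ge1$ such that, for all $(F,\Delta),(\check F,\check\Delta)\in\mathcal K$ and $1\le K\le1/\varepsilon$,*
$$
\|\widehat R(F,\Delta;\check F,\check\Delta)+\mathcal A(F-f,\Delta-\Delta_*)\|_*\le C_2\{\operatorname{err}(\check F,\check\Delta)/K+K^r\delta\}.
$$
*Moreover, $\|\mathcal A(f_*-f,0)\|_*\le C_2\delta$.*

**Lemma A.2.** *There is $C_3\ge1$ such that, if $\varepsilon\le c$, $G\in L^2(I)$ and $\|v\|_1\le2\sqrt s\|v\|_2$, then*
$$\|G\|_-+\|v\|_2\le C_3\|\mathcal A(G,v)\|_*.$$

Take $K=8C_2C_3$ and $c\le1/K$. Choose $C_\lambda\ge4C_2K^r$ so large that $\operatorname{err}(0,0)\le4C_3\lambda_0$. We show by induction that
$$\operatorname{err}(F_k,\Delta_k)\le4C_3\lambda_k.$$

If this holds for $k$, the first bound in Lemma A.1 is at most $\lambda_k/2+\lambda_k/4$. The second is at most $\lambda_k/4$. Hence $(f_*,\Delta_*)$ is feasible in (3).

Consequently $v=\Delta_{k+1}-\Delta_*$ satisfies $\|\theta_0+v\|_1\le\|\theta_0\|_1$. Since $\theta_0$ is $s$-sparse, $\|v\|_1\le2\sqrt s\|v\|_2$. Feasibility of the new pair and Lemma A.1 give $\|\mathcal A(F_{k+1}-f,v)\|_*\le2\lambda_k$. By Lemma A.2,
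$$\operatorname{err}(F_{k+1},\Delta_{k+1})\le2C_3\lambda_k\le4C_3\lambda_{k+1}.$$

At the last step, $2^{-k_*}\le\tau\le\delta$ and $\|v\|_\diamond\le2\|v\|_2$. The proposition follows with $C_\star=16C_3C_\lambda$. ∎

### A.3 Proof of Theorem 1

By Proposition 1, the error after $t$ rounds is at most $\varepsilon_t$, where
$$\varepsilon_{t+1}=\min\{\varepsilon_t,C_\star\delta(\varepsilon_t)\}.$$
A round with $\varepsilon_t<\tau$ is skipped, so the proposition applies whenever it is used.

(a) Let $\bar\varepsilon=(\sqrt s\tau)^{1/r}$. The hypothesis gives
$$\bar\varepsilon\le s^{-(r-1)/(2\nu-1)}\le s^{-1/2}.$$
Thus each of the four terms in (4) is at most $\sqrt s\tau=\bar\varepsilon^{\,r}$ at $\varepsilon=\bar\varepsilon$. Each term is a power of $\varepsilon$ with exponent in $[0,r]$, so
$$\delta(\varepsilon)\le4\max\{\varepsilon^r,\sqrt s\tau\}\quad\text{for all }\varepsilon>0.$$
If the second entry attains the maximum in some round, then $\varepsilon_T\le4C_\star\sqrt s\tau$. Otherwise $4C_\star\varepsilon_{t+1}\le(4C_\star\varepsilon_t)^r$ in every round. Both cases give (5).

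(b) Now $\delta(\varepsilon)\le4\max\{\varepsilon^r,\sqrt s\tau,N^{-b}\varepsilon\}$ for $\varepsilon\le1$. If the second entry ever attains the maximum, (5) holds. A round in which the third does multiplies $\varepsilon_t$ by at most $N^{-b/2}$, and $\lceil2/b\rceil$ such rounds bring it below $1/N\le\tau$. In the remaining case, the first entry attains the maximum at least $T$ times. Since $\varepsilon_t$ is nonincreasing, the argument of (a) applies. ∎

### A.4 Proof of Theorem 2

All statements are for large $N$.

**Scales.** Put $L=\log^2N$, and define
$$
\eta_0=\frac{\sqrt{s/n}}{\log^3N},\qquad \omega_j=\frac L{\eta_j},\qquad A_j=\frac{\omega_j^{-\nu}}L,\qquad \eta_{j+1}=\frac{A_j\,\omega_j^{-\sigma}}{L^2}=\frac{\eta_j^r}{L^{r+3}}.
$$
Since $r\ge3$, we have $\eta_{j+1}/L^3\ge(\eta_j/L^3)^r$, and therefore
$$\eta_T\ge L^3\varrho_T\ge2\varrho_T.$$
The condition $\varrho_T\ge1/N$ gives $T\le\log\log N$, and also $A_j\ge1/N$ for $j<T$. The $\eta_j$ decrease at least geometrically with ratio $1/2$, and
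$$
4L\eta_j\le1,\qquad 4L\eta_j\omega_i\le1\quad(i<j). \tag{6}
$$

**Hidden directions.** Let $d=\lfloor(s-1)/(T+1)\rfloor$, and choose $T+1$ disjoint blocks of $d$ coordinates in $\{2,\dots,p\}$. On block $j$, fix a set $\mathcal V_j$ of $\lceil e^{d/20}\rceil$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. For $\mathbf v=(v_0,\dots,v_T)\in\prod_j\mathcal V_j$, put
$$w_j(x)=x_1+\sum_{i=0}^j\eta_i\,v_i^\top x.$$
The true index will be $\gamma_0^\top x=w_T(x)$.

**Links and densities.** Start from $f_0=g-1/2$ and $\rho_0=1$. For $0\le j<T$, define
$$
\begin{aligned}
f_{j+1}(t)&=f_j(t)+A_j\cos(\omega_jt),\\
h_j&=2\{f_j(w_j)-f_j(w_{j+1})\}/A_j,\\
\rho_{j+1}&=\rho_j\{1+h_j\cos(\omega_jw_{j+1})\}.
\end{aligned}
$$
The links do not depend on $\mathbf v$.

Let $\mu$ be the law under which $X\sim N(0,I_p)$ and $S$ is an independent uniform sign. Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Define
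$$\ell_j=\rho_j\{1+Sf_j(w_j)\},\qquad D_j=\ell_{j+1}-\ell_j.$$
The function $\ell_j$ depends on $\mathbf v$ only through $v_0,\dots,v_j$.

Expand $\ell_{j+1}$ using $\cos^2t=(1+\cos2t)/2$. The identity $f_j(w_{j+1})+A_jh_j/2=f_j(w_j)$ cancels the non-oscillating part of $D_j$, leaving
$$
D_j=\rho_j\big[SA_j+h_j\{1+Sf_j(w_{j+1})\}\big]\cos(\omega_jw_{j+1})+\tfrac12\rho_jSA_jh_j\cos(2\omega_jw_{j+1}). \tag{7}
$$
Thus $v_{j+1}$ enters only through terms that oscillate along $v_j$, at frequency $\omega_j\eta_j=L$ or $2L$.

The function $\rho_T$ may be negative far in the tails, so we modify it there. Let
$$
E=\{x:\max_j|v_j^\top x|\le L\},\qquad \bar\rho=(\rho_T1_E+1_{E^c})/\zeta,
$$
where $\zeta$ makes the Gaussian mean of $\bar\rho$ equal to one. The constant $\zeta$ does not depend on $\mathbf v$, because $(X_1,v_0^\top X,\dots,v_T^\top X)$ is standard Gaussian under $\mu$ for every $\mathbf v$.

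Under $P_{\mathbf v}$, let $X$ have density $\bar\rho$ relative to $N(0,I_p)$. Given $X$, let $S\in\{-1,1\}$ and $Y\in\{0,1\}$ be independent, with means $f_T(w_T)$ and $g(w_T)$. The density of $(X,S)$ relative to $\mu$ is then $\bar\ell=\bar\rho\{1+Sf_T(w_T)\}$.

**Lemma A.3.** *For every $\mathbf v$, the following hold.*

*(i) $P_{\mathbf v}\in\mathcal P$, $|\zeta-1|\le\eta_0$, $|\bar\rho-1|\le3\eta_0$, and $1/4\le\bar\ell\le4$.*

*(ii) $\|\zeta\bar\ell-\ell_T\|_\mu\le e^{-2L}$.*

*(iii) $\chi^2(P_{\mathbf v}\|P_\circ)\le C\eta_0^2$, for a law $P_\circ$ that does not depend on $\mathbf v$.*

**Lemma A.4.** *Fix $j<T$, a function $\phi\in L^2(\mu)$, and all $v_i$ with $i\ne j$. At most $32e^{6L}$ choices of $v_j$ satisfy $|\langle\phi,D_j\rangle_\mu|>e^{-2L}\|\phi\|_\mu$.*

**The ideal run.** Fix the labeled sample and the protocol's random seed, and draw $\mathbf v$ uniformly. In the *ideal run*, a query $\phi$ in round $t+1$ receives the answer $\langle\phi,\ell_t\rangle_\mu/\zeta$, for $0\le t<T$. By induction, the queries of round $t+1$ depend only on $v_0,\dots,v_{t-1}$. The output depends only on $v_0,\dots,v_{T-1}$.

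Suppose that a query of round $t+1$ satisfies
$$
|\langle\phi,D_j\rangle_\mu|\le e^{-2L}\|\phi\|_\mu\qquad\text{for all }t\le j<T. \tag{8}
$$
Since $\ell_T-\ell_t=\sum_{j=t}^{T-1}D_j$, parts (i) and (ii) of Lemma A.3 give
$$
\big|\mathbb E_{P_{\mathbf v}}\phi-\langle\phi,\ell_t\rangle_\mu/\zeta\big|\le4(T+1)e^{-2L}(\mathbb E_{P_{\mathbf v}}\phi^2)^{1/2}.
$$
As $\tau\ge e^{-L}$, the ideal answer is admissible.

For each $j\ge t$, the query does not depend on $v_j$. Lemma A.4 and a union bound show that (8) fails for some query with probability at most $32T^2Qe^{6L}e^{-d/20}$.

Distinct members of $\mathcal V_T$ are at distance at least one. Given $v_0,\dots,v_{T-1}$, the ideal output therefore has error below $\eta_T/2$ for at most one $v_T$.

Let $\mathcal B$ be the event that an ideal answer is inadmissible or that the ideal output has error below $\eta_T/2$. We have $d\ge s/(3\log\log N)$, so $\log Q+L=o(d)$. For every labeled sample and seed, it follows that
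$$
\mathbb P_{\mathbf v\sim\mathrm{unif}}(\mathcal B)\le(32T^2Qe^{6L}+1)e^{-d/20}\le e^{-d/40}. \tag{9}
$$

**The labeled sample.** If $\mathscr L$ were drawn from $P_\circ^n$, independently of $\mathbf v$, then (9) would bound the probability of $\mathcal B$. In fact $\mathscr L\sim P_{\mathbf v}^n$. By Cauchy–Schwarz and Lemma A.3(iii), the true probability is at most
$$(1+C\eta_0^2)^{n/2}e^{-d/80}=o(1),$$
because $n\eta_0^2=s/\log^6N=o(d)$.

Let the actual answer be the ideal one when that is admissible, and the exact mean otherwise. Outside $\mathcal B$, the actual and ideal runs coincide, and the error is at least $\eta_T/2\ge\varrho_T$. This has probability $1-o(1)$ on average over $\mathbf v$, and hence for some $\mathbf v$. ∎

### A.5 Proof of Theorem 3

Take $\varepsilon_0=C\sqrt{s\log N/n}$, as Lemma 1 permits. The budget $Q$ is large enough for Algorithm 1 and small enough for Theorem 2.

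(a) Theorem 1(a) gives the upper bound. If $\varrho_T\ge1/N$, Theorem 2 gives $e_T\ge\varrho_T$. If $\varrho_T<1/N$, then $(s/n)^{r^T/2}\le\sqrt{s/N}$ for large $N$.

It remains to bound $e_T$ below by the second term. Using $O(\tau^{-2}\log Q)=O(N)$ further records, a fresh batch for each round, median-of-means estimates answer every query admissibly with probability at least $0.9$. A protocol with error $e$ thus yields an estimator from $O(N)$ complete records that has error at most $e$ with probability above $1/2$. Theorem 2 with zero rounds and this larger sample gives $e\gtrsim\sqrt{s/N}/\log^9N$.

(b) Put $\Lambda=\log N/\log(n/s)\ge1$. Since $n/s\ge\log^2N$, for large $N$ we have
$$
C\varepsilon_0\le(s/n)^{1/5},\qquad \sqrt{s/n}\big/\log^9N\ge(s/n)^5.
$$
If $r^T\ge5\Lambda$, the first term in (5) is at most $1/N$. Also $s^{r/2}\tau\le N^{-b}$, so Theorem 1(b) shows that $\log_r\Lambda+O(1)$ rounds suffice.

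If $r^T\le\Lambda/20$, Theorem 2 gives $e_T\ge\varrho_T\ge N^{-1/4}$. Since $s\le N^{1/3}$, this exceeds $C\sqrt s\tau$ for large $N$. ∎

## Appendix B. Auxiliary Proofs

### B.1 Three Standard Inequalities

**Products.** Since $\sigma\ge1$, the space $H^\sigma(I)$ is an algebra, and multiplication by its elements preserves $H_0^\sigma(I)$. By duality,
$$
\|GM\|_-\le C\|G\|_-\|M\|_{H^\sigma(I)}. \tag{10}
$$

**Interpolation.** For $G\in H^\nu(I)$, $0\le j\le r$ and $0<h\le1$,
$$
h^j\|G^{(j)}\|_-\le C\{\|G\|_-+h^r\|G^{(\nu)}\|_{L^2(I)}\}. \tag{11}
$$
To prove this, choose $\Gamma$ with $\Gamma^{(\sigma)}=G$ that is orthogonal to the polynomials of degree below $\sigma$. Its $\sigma$-fold integral $\psi$ from $-1$ lies in $H_0^\sigma(I)$, with $\|\psi\|_{H^\sigma}\le C\|\Gamma\|_{L^2}$. Since $\|\Gamma\|_{L^2}^2=|\langle G,\psi\rangle|$, we get $\|\Gamma\|_{L^2}\le C\|G\|_-$. Integration by parts gives $\|G^{(j)}\|_-\le\|\Gamma^{(j)}\|_{L^2}$. Now (11) follows from the intermediate derivative inequality (Adams and Fournier, 2003, Theorem 5.2):
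$$h^j\|\Gamma^{(j)}\|_{L^2}\le C\{\|\Gamma\|_{L^2}+h^r\|\Gamma^{(r)}\|_{L^2}\}.$$

**Bessel's inequality.** For a random element $\Xi$ of a separable Hilbert space,
$$
\sum_a\|\mathbb E(\bar Z_a\Xi)\|^2\le\lambda_{\max}(\mathbb E\bar Z\bar Z^\top)\,\mathbb E\|\Xi\|^2\le C\,\mathbb E\|\Xi\|^2. \tag{12}
$$
For scalar $\Xi$ this is Cauchy–Schwarz. The general case follows by summing over an orthonormal basis.

### B.2 Proof of Lemma A.1

For a vector of functions, $\|\cdot\|_{2,H^k}$ denotes the Euclidean norm of the $H^k(\mathbb R)$ norms of its coordinates. Assumptions 1 and 3, together with (12), give
$$
\|M_j[\Delta]\|_{2,H^\sigma}\le C\varepsilon^j,\qquad \|M_j[\Delta]-M_j[\Delta_*]\|_{2,H^\sigma}\le C\varepsilon^{j-1}\|\Delta-\Delta_*\|_2 \tag{13}
$$
whenever $\|\Delta\|_2\le\varepsilon$. The last assertion of the lemma follows from (10), (13) and $|f_*-f|\le C\tau$. We prove the first in three steps.

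**The Taylor remainder.** Let
$$R_0=M_S-\sum_{j<r}f^{(j)}M_j[\Delta_*]/j!.$$
Fix $Z$ and a test function $\psi$ with $\|\psi\|_{H^\sigma}\le1$. Then $\chi=\psi q_Z$, extended by zero, has support in $[-1,1]$ and $H^\sigma(\mathbb R)$ norm at most $C$. Put
$$\Phi(y)=\int\chi(u)f(u+y)\,du.$$
We have $\Phi^{(\nu)}(y)=\int\chi(u-y)f^{(\nu)}(u)\,du$, and $\sigma$ further derivatives fall on $\chi$. Hence
$$|\Phi^{(r)}|\le C_0\|\chi^{(\sigma)}\|_{L^1}\le C,\qquad \Phi^{(j)}(0)=\langle f^{(j)}q_Z,\psi\rangle.$$
With $V=\Delta_*^\top Z$, Taylor's theorem gives
$$
\Big\|q_Z\Big\{f(\cdot+V)-\sum_{j<r}f^{(j)}V^j/j!\Big\}\Big\|_-\le C|V|^r.
$$
By (12) and sub-Gaussianity, $\|R_0\|_*\le C\varepsilon^r$.

**Linearization.** Let $R$ be the residual $\widehat R(F,\Delta;\check F,\check\Delta)$ formed with the true curves, and put $\check G=\check F-f$. Direct expansion gives
$$
\begin{aligned}
R+\mathcal A(F-f,\Delta-\Delta_*)={}&R_0-\check G'M_1[\Delta]\\
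&-\sum_{j=2}^{r-1}\frac1{j!}\Big\{\check G^{(j)}M_j[\check\Delta]+f^{(j)}\big(M_j[\check\Delta]-M_j[\Delta_*]\big)\Big\}.
\end{aligned}
$$
We have $\|f^{(j)}\|_-\le C$ and $\|\check G^{(\nu)}\|_{L^2}\le C$. For $1\le j<r$, inequality (11) with $h=K\varepsilon$ gives
$$\varepsilon^j\|\check G^{(j)}\|_-\le CK^{-1}(\|\check G\|_-+K^r\varepsilon^r).$$
Using (10), (13) and $\varepsilon\le1/K$, we conclude that
$$\|R+\mathcal A(F-f,\Delta-\Delta_*)\|_*\le C\{\operatorname{err}(\check F,\check\Delta)/K+K^r\varepsilon^r\}.$$

**The estimated curves.** It remains to show that $\|\widehat R-R\|_*\le C\delta$. If $\|F\|_{H^\nu(I)}\le C$ and $e\in H^\sigma(\mathbb R)$, then
$$
\|F^{(j)}e\|_-\le
\begin{cases}
C\|e\|_{H^{-1}(\mathbb R)},& j<\nu,\\
C\|e\|_{H^{j-\nu}(\mathbb R)},&\nu\le j<r.
\end{cases} \tag{14}
$$
In the first case, $F^{(j)}\psi$ extends by zero to a function of bounded $H^1(\mathbb R)$ norm. This case needs only $e\in L^2$. In the second case, the pairing with $\psi$ equals $\pm\int F^{(\nu)}(e\psi)^{(j-\nu)}$, and the derivatives of $\psi$ up to order $\sigma-1$ are bounded.

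For each queried $m$, both $\mathbb Em^2$ and $\mathbb E|mU|$ are at most $C$. Admissibility and the grid spacing therefore give
$$|\widehat c_m(\xi)-\mathbb E(me^{i\xi U})|\le C\tau\qquad(|\xi|\le1/\tau).$$
The error of (2) is the sum of a noise term with frequencies in $[-J,J]$ and a truncation term with frequencies outside it. By Plancherel's theorem, the noise has $H^{-1}$ norm at most $C\tau$. Its $H^k$ norm is at most $C\tau J^{k+1/2}$ for $k\ge0$.

For $J=1/\tau$, the truncation term also has $H^{-1}$ norm at most $C\tau$, because each true curve has $L^2$ norm at most $C$. The absolute values of the coefficients of $(\Delta^\top Z)^j$ sum to at most $(\sqrt s\varepsilon)^j$. By (14), the terms $\widehat M_S$ and $j<\nu$ thus contribute at most
$$C\sqrt s\,\tau\sum_{j<\nu}(\sqrt s\varepsilon)^j\le C\delta$$
to $\|\widehat R-R\|_*$.

For $\nu\le j<r$ we have $J=1/\varepsilon$. The noise contributes at most
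$$C\sqrt s\,(\sqrt s\varepsilon)^j\,\tau\varepsilon^{-(j-\nu+1/2)}\le Cs^{r/2}\tau\varepsilon^{\nu-1/2}.$$
By (13), the truncation term has $\|\cdot\|_{2,H^{j-\nu}}$ norm at most $C\varepsilon^j\varepsilon^{\sigma-(j-\nu)}=C\varepsilon^r$. Both contributions are at most $C\delta$. ∎

### B.3 Proof of Lemma A.2

Suppose first that $v\ne0$, and scale $(G,v)$ so that $\|v\|_2=1$. For $k=0,1,2$, put
$$m_k(u)=\mathbb E\{(v^\top Z)^kq_Z(u)\}.$$
These functions have $H^\sigma$ norm at most $C$, so they are bounded.

Assumption 3 makes $q(\cdot\mid z)$ Hölder continuous of order $1/2$. Replacing $\widetilde\theta$ by $\theta_0$ therefore changes each $m_k$ by at most $C\sqrt\varepsilon$, uniformly. After this replacement, $m_0$ is the density of $W$, and $m_2-m_1^2/m_0$ is that density times $\operatorname{Var}(v^\top Z\mid W=u)$. For small $c$, Assumption 4 thus gives $m_0\ge1/(2C_0)$ on $I$. It also shows that $\Sigma=m_2-m_1^2/m_0$ satisfies
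$$0\le\Sigma\le C\ \text{ on }I,\qquad \int_I f'^2\,\Sigma\ge\frac1{2C_0}.$$
In particular, $1/m_0$ and $m_1/m_0$ have bounded $H^\sigma(I)$ norms.

Write $\mathcal A=\mathcal A(G,v)$. Its first coordinate is $\mathcal A_1=Gm_0+f'm_1$, and $(0,v)^\top\mathcal A=Gm_1+f'm_2$. Hence
$$f'\Sigma=(0,v)^\top\mathcal A-(m_1/m_0)\mathcal A_1.$$
Since $\|v\|_\diamond\le2$, inequality (10) gives $\|f'\Sigma\|_-\le C\|\mathcal A\|_*$.

Because $\nu\ge2$, the possible functions $f'$ form a precompact subset of $L^2(I)$. For any fixed accuracy, we can therefore approximate $f'$ in $L^2(I)$ by some $\psi\in H_0^\sigma(I)$ whose norm is bounded uniformly in $f$. With a small enough accuracy,
$$\frac1{4C_0}\le\int_I\psi f'\Sigma\le C\|\mathcal A\|_*.$$
Undoing the scaling gives $\|v\|_2\le C\|\mathcal A\|_*$.

Finally, $G=(\mathcal A_1-f'm_1)/m_0$ gives $\|G\|_-\le C(\|\mathcal A\|_*+\|v\|_2)$. This last step also covers $v=0$. ∎

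### B.4 Proof of Lemma A.3

(i) For $k\le\nu$, we have $\sum_jA_j\omega_j^k\le T/L=o(1)$. Hence every $f_j$ is within $o(1)$ of $g-1/2$ in $C^\nu(\mathbb R)$. This proves Assumption 2. It also gives $|f_j|\le0.6$ everywhere and $f_T'\ge0.1$ on $I$.

For $0\le k\le\sigma$, we have $\|f_j^{(k+1)}\|_\infty\le C\omega_j^k$. On $E$, we have $|w_{j+1}-w_j|\le L\eta_{j+1}$. The mean value theorem gives
$$|\partial_{x_1}^kh_j|\le C\omega_j^kL\eta_{j+1}/A_j=C\omega_j^{k-\sigma}/L\quad\text{on }E.$$
By the Leibniz rule, $h_j\cos(\omega_jw_{j+1})$ satisfies the same bound with another constant.

Since $\sigma\ge1$, we have $\omega_j^{-\sigma}\le\eta_0/L$. Multiplying the $T$ factors of $\rho_T$, we obtain on $E$
$$|\rho_T-1|\le\eta_0,\qquad |\partial_{x_1}^k\rho_T|\le CT^k/L\le1\quad(1\le k\le\sigma).$$
The bounds on $\zeta$, $\bar\rho$ and $\bar\ell$ follow.

Membership in $E$ does not depend on $x_1$. The conditional density of $X_1$ is therefore the standard normal density times a function whose derivatives up to order $\sigma$ are bounded. This proves Assumption 3.

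The direction has at most $1+(T+1)d\le s$ nonzero entries, and $\|\theta_0\|_2\le2\eta_0$. The design density is within a factor two of the standard Gaussian density, so Assumption 1 and the density bound in Assumption 4 hold. Moreover,
$$\mathbb E\{1_I(W)\operatorname{Var}(v^\top Z\mid W)\}=\min_H\mathbb E\big[1_I(W)\{v^\top Z-H(W)\}^2\big]$$
is at least half its Gaussian value. That value is
$$\mu(W\in I)\{1-(v^\top\theta_0)^2/\|\gamma_0\|_2^2\},$$
which is bounded below by an absolute constant. Together with $f_T'\ge0.1$ on $I$, this proves Assumption 4. None of the constants in this verification depends on $C_0$.

(ii) The difference $\zeta\bar\ell-\ell_T$ vanishes on $E$. Everywhere, $|h_j|\le4/A_j\le4N$, so $|\rho_T|\le(1+4N)^T\le e^L$. The difference is thus bounded by $4e^L$. Since $\mu(E^c)\le2(T+1)e^{-L^2/2}$, the claim follows.

(iii) Under $P_\circ$, let $X\sim N(0,I_p)$, and let $S$ and $Y$ be conditionally independent with means $f_T(X_1)$ and $g(X_1)$. The functions $\log g$, $\log(1-g)$ and $\log(1\pm f_T)$ have bounded Lipschitz constants. Hence
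$$\Big|\log\frac{dP_{\mathbf v}}{dP_\circ}\Big|\le C(\eta_0+|\theta_0^\top Z|).$$
Under $P_\circ$, the variable $\theta_0^\top Z$ is centered Gaussian with variance at most $4\eta_0^2$. The inequality $|e^y-1|\le|y|e^{|y|}$ completes the proof. ∎

### B.5 Proof of Lemma A.4

Write
$$\omega_jw_{j+1}(x)=L\,v_j^\top x+\vartheta(x),$$
where $\vartheta$ does not involve the coordinates of block $j$. By (7),
$$D_j=\sum_{k\in\{\pm1,\pm2\}}B_k(x,S)\,e^{ikLv_j^\top x},$$
where the factor $e^{ik\vartheta}$ is absorbed into $B_k$. Each $B_k$ depends on block $j$ only through $y=v_j^\top x$.

Let $y$ be complex with $|\operatorname{Im}y|\le4L$, and keep the coordinates outside block $j$ real. By (6), every index $w_i$ has imaginary part at most one in absolute value. So does the argument of every cosine in $B_k$, since only the frequencies $\omega_i$ with $i<j$ occur there.

On this strip $f_0(t)=\frac12\tanh(t/2)$ is holomorphic and bounded by $1/2$, and the cosines are bounded by $2$. Thus $|f_i|\le1$ and $|h_i|\le4N$ for $i\le j$, at the arguments that occur. It follows that $B_k$ is holomorphic in $y$ and
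$$|B_k|\le(9N)^{T+1}\le e^L.$$
In particular, $\|D_j\|_\mu\le4e^L$.

Let $\widetilde D_j$ and $\widetilde B_k$ correspond to another choice $\widetilde v_j\ne v_j$. The inner product $\langle D_j,\widetilde D_j\rangle_\mu$ is a sum of sixteen terms
$$\mathbb E_\mu\{(B_k\widetilde B_l)(X,S)\,e^{i\xi^\top X}\},\qquad \xi=L(kv_j+l\widetilde v_j).$$
Since $|v_j^\top\widetilde v_j|\le1/2$, we have $L\le\|\xi\|_2\le4L$. Shifting the contour of the Gaussian integral in the direction $\xi$ turns such a term into
$$e^{-\|\xi\|_2^2/2}\,\mathbb E_\mu\{(B_k\widetilde B_l)(X+i\xi,S)\}.$$
The shift stays within the strip considered above. Therefore
$$|\langle D_j,\widetilde D_j\rangle_\mu|\le16e^{2L-L^2/2}.$$

Suppose that $m$ choices of $v_j$ satisfy the inequality in the lemma. Sum the corresponding functions $D_j$, each with the sign of its inner product with $\phi$. Cauchy–Schwarz gives
$$m^2e^{-4L}\le16me^{2L}+16m^2e^{2L-L^2/2}.$$
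For large $N$, the last term is at most half of the left side. Hence $m\le32e^{6L}$. ∎
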